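\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\pihat}{\hat\pi}
\newcommand{\pistar}{\pi^\star}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\muvik}{\texttt{MuVIK}}
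\newcommand{\greedy}{\texttt{GreedyIK}}

\title{Learning from Video with Multi-Step Inverse Kinematics:\\
Polynomial Sample Complexity under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning to act from videos, that is, from demonstrations without
actions, when the frames do not determine the state. Guarantees for rich
observations typically need a decodable state, and guarantees under partial
observability need a small or low-rank latent space. We show that with videos,
both requirements can be dropped. Consider any $\gamma$-observable POMDP with
$A$ actions and horizon $H$, whose latent space may be infinite. Given classes
that contain the expert's policy and the \emph{multi-step inverse kinematics},
our algorithm, \muvik, reproduces the law of the videos to total variation
$\veps$ using $A^{\widetilde O(1/\gamma^2)}\cdot\mathrm{poly}(H,1/\veps)$
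episodes, times the log-size of the classes. This is polynomial for every fixed
$\gamma$, and the exponent of $1/\veps$ can be brought arbitrarily close to $2$.
We prove that $\exp(\Omega(\gamma^{-1/2}))$ episodes are necessary. We also
treat POMDPs that are decodable from a short history, where repeated maximum
likelihood suffices. Our main technique is a potential that keeps hidden errors
from compounding with a lookahead that does not grow with the horizon, the
accuracy, or the number of states.
\end{abstract}

\section{Introduction}

Videos of competent behavior are plentiful, and the actions behind them are
rarely recorded. A successful way to use them is to train an \emph{inverse
model}, which infers actions from frames, and to imitate with its help
\citep{torabi2018,baker2022}. Inverse models are attractive because they never
have to generate a frame. Their multi-step version has a firm theoretical basis
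in the Block MDP, where it supports efficient exploration
\citep{mhammedi2023}.

That theory rests on two premises: there are few latent states, and each frame
identifies its state. Neither holds in the applications that motivate inverse
models. A game or a household has an enormous number of states, and a camera
sees them through occlusion and noise. Even the benchmark used by
\citet{mhammedi2023} is not exactly decodable, as they point out. This raises
the question of what inverse kinematics can provably do when both premises fail.

Without outside help the answer is very little, since a large latent space can
hide a combination lock. Videos are the natural source of help, but existing
guarantees for learning from video, or for learning with a hidden state, need at
least one of the following:
\begin{enumerate}
\item Frames that determine the state.
\item A latent space of small size or small rank.
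\item A model of the frames, or a function class closed under Bellman backups.
\end{enumerate}

\paragraph{Our contributions.}
We give guarantees that need none of these (Table~\ref{tab:comp}). To our
knowledge they are the first sample complexity bounds for learning from video
under partial observability that are independent of the latent space, and they
are new even when a full model class is available.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is that observability alone makes
learning from video sample-efficient. For example, if some decoder recovers each
state from its frame with probability $0.51$, then the sample complexity is
polynomial, however many states there are.
\item The dependence on the observability parameter $\gamma$ must be exponential
in a power of $1/\gamma$ (Theorem~\ref{thm:lower}). With few latent states, in
contrast, it is polynomial \citep{liu2022}.
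\item For the other standard tractable family, POMDPs that are decodable from a
short history, a greedy algorithm with a log-loss oracle attains the rate
$\widetilde O(1/\veps^2)$, again for arbitrarily large latent spaces
(Theorem~\ref{thm:memory}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Comparison of guarantees, with $S$ the number of latent states. We omit
factors polynomial in $1/\veps$, in the log-size of the classes, and, for
\texttt{OMLE}, in the number of observations.}
\label{tab:comp}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\toprule
& Hidden state & Videos & Classes & Episodes\\
\midrule
\texttt{MusIK} \citep{mhammedi2023} & No & No & decoder & $\mathrm{poly}(S,A,H)$\\
\texttt{FAIL} \citep{sun2019} & No & Yes & policy, complete values & $\mathrm{poly}(A,H)$\\
\texttt{OMLE} \citep{liu2022} & observable & No & full model & $\mathrm{poly}(S,A,H,1/\gamma)$\\
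\muvik{} (Theorem~\ref{thm:main}) & observable & Yes & policy, inverse model &
$A^{\widetilde O(1/\gamma^2)}\mathrm{poly}(H)$\\
\greedy{} (Theorem~\ref{thm:memory}) & memory $m$ & Yes & policy, inverse model &
$\widetilde O(A^{2m}H^2)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setting} defines the problem. Section~\ref{sec:results}
describes the algorithms and states the results. Section~\ref{sec:overview}
explains the analysis and derives the main theorem from five lemmas.
Section~\ref{sec:discussion} discusses limitations. The remaining proofs are in
the appendix.

\section{Problem Setting}
\label{sec:setting}

A POMDP with horizon $H\ge2$ has countable latent spaces $\cS_1,\dots,\cS_H$, a
countable space of frames $\cX$, and a set $\cA$ of $A$ actions. An episode
starts from a random state $s_1$ and evolves by
\[
x_h\sim q_h(\cdot\mid s_h),\qquad s_{h+1}\sim T_h(\cdot\mid s_h,a_h).
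\]
The learner sees the frames $x_{1:H}$ and chooses the actions $a_{1:H-1}$. We
call a prefix $x_{1:h}$ a \emph{clip}. We allow $q_h$ to depend on $x_{1:h-1}$
and $T_h$ to depend on $x_{1:h}$, and we suppress this in the notation. Thus
$s_h$ only needs to hold what the past frames leave undetermined. Standard
POMDPs are the special case without this dependence. Throughout, $\|\cdot\|$ is
the $\ell_1$ norm, and $(q_h\sigma)(x)=\sum_s q_h(x\mid s)\sigma(s)$.

\begin{assumption}[Observability; \citealp{evendar2007,golowich2023}]
\label{ass:obs}
There is a known $\gamma\in(0,1]$ such that
$\|q_hb-q_hb'\|\ge\gamma\|b-b'\|$ for all layers $h$, all past frames, and all
$b,b'\in\Delta(\cS_h)$.
\end{assumption}

MDPs and Block MDPs have $\gamma=1$. The assumption also holds if some map
$\phi$ satisfies $q_h(\phi^{-1}(s)\mid s)\ge(1+\gamma)/2$ for every $s$, because
the channel $s\mapsto\phi(x)$ is then diagonally dominant with margin $\gamma$.
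So nearly half of the frames may be corrupted, with no indication of which ones.

\paragraph{Learning from video.}
A policy draws $a_h\sim\pi_h(\cdot\mid x_{1:h})$. This covers all reactive
policies and all deterministic history-dependent ones. We write $P^\pi$ for the
law of the frames under $\pi$. A \emph{video} is a draw from
$\nu:=P^{\pistar}$, where $\pistar$ is an unknown expert. The learner may draw
independent videos and run episodes of its own. It sees no rewards, latent
states, or expert actions, and it cannot reset to intermediate states. Its goal
is a policy $\pihat$ with $\TV(P^{\pihat},\nu)\le\veps$. Such a policy matches
the expert to within $\veps$ on every reward $R(x_{1:H})\in[0,1]$.

\paragraph{Function approximation.}
The \emph{multi-step inverse kinematics} is the posterior over the actions
behind a clip when the actions are uniformly random:
\[
f^\star(a_{1:h-1}\mid x_{1:h}):=\mathbb{P}^{\unif}[a_{1:h-1}\mid x_{1:h}],
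\]
defined arbitrarily on clips of probability zero. It is a single function, and
it does not depend on the policies that the learner runs.

\begin{assumption}[Realizability]
\label{ass:real}
The learner has finite classes $\cF\ni f^\star$ and $\Pi\ni\pistar$.
\end{assumption}

We put $\Theta=\cF\times\Pi$ and $\theta^\star=(f^\star,\pistar)$. A realizable
class of POMDPs induces a class $\cF$ of no larger size. The class $\cF$ can be
far smaller, since any factor of the likelihood that does not involve the
actions cancels from $f^\star$.

\subsection{Preliminaries}

\paragraph{Likelihood ratios.}
For $f\in\cF$ and any policy $\pi$, let
\[
L^{f,\pi}(x_{1:h}):=\sum_{a_{1:h-1}}f(a_{1:h-1}\mid x_{1:h})
\prod_{t<h}\pi_t(a_t\mid x_{1:t}).
\]
Importance weighting from the uniform policy gives
\begin{equation}
P^\pi(x_{1:h})=A^{h-1}P^{\unif}(x_{1:h})\,L^{f^\star,\pi}(x_{1:h}).
\label{eq:ratio}
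\end{equation}
Hence $f^\star$ determines the likelihood ratio between any two policies on any
clip, although it determines neither likelihood.

\paragraph{Further notation.}
The policy $\pi\circ_t\pi'$ follows $\pi$ before layer $t$ and $\pi'$ from layer
$t$ on. For a clip $x$ of length $t\ge0$, let $\mu^\pi(x)$ be the measure
$s\mapsto\mathbb{P}^\pi[x_{1:t}=x,\ s_{t+1}=s]$. It depends on $\pi$ only through
$\pi_{1:t}$. We abbreviate $\mu^\star=\mu^{\pistar}$.

\section{Multi-Step Inverse Kinematics from Video: Algorithms and Main Results}
\label{sec:results}

We first explain what obstructs the existing methods. We then present \muvik{}
and its guarantee, followed by the lower bound and the result for short memory.

\subsection{Challenges and Related Work}
\label{sec:challenges}

The closest earlier work is \texttt{FAIL} \citep{sun2019}, which learns from
observations in an MDP by solving one min-max matching problem per layer, in the
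manner of forward training \citep{ross2010}. Its discriminators must have small
inherent Bellman error, or be built from a model class. \citet{kidambi2021} use
a model and optimistic bonuses. \citet{misra2024} study representations
pre-trained on videos in Block MDPs, and \citet{morin2026} study inverse models
trained on demonstrations, some of which carry action labels. These guarantees
concern environments in which the frame determines the state. When the expert's
actions are recorded, log-loss cloning needs no assumption on the dynamics
\citep{foster2024}.

A hidden state breaks layer-by-layer matching. Suppose the learner's latent law
is off by $d$. At the next layer, even the expert's action may then leave a
visible error of $d$. Another action can leave the same visible error while its
latent error is $d/\gamma$. So old errors conceal new and larger ones, and the
natural bound grows like $\gamma^{-H}$. Theorem~\ref{thm:lower} shows that this
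concealment is a real obstruction.

There are two established ways to handle hidden state. The first uses optimism
and a dimension argument \citep{jin2020,liu2022}, and pays polynomially in the
number of latent states. The second uses filter stability
\citep{golowich2022,golowich2023}; see also \citet{dobson2026} for planning. For
an observable POMDP, the belief is determined up to error $\veps$ by the last
$k=O(\gamma^{-4}\log(S/\veps))$ steps, and searching such a window costs $A^k$.
This is quasi-polynomial and depends on $S$.

A constant window does not shrink the expected error of the belief. Take two
absorbing states seen through noise, and compare the beliefs $(1,0)$ and
$(1-d,d)$. When the first state is the true one, the expected distance between
the two posteriors stays of order $d$ for $\Omega(\log(1/d))$ steps. What
changes is that the distance \emph{concentrates on a rare set of clips}. Our
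algorithm is built around this effect.

\subsection{The \muvik{} Algorithm}

\muvik{} (Multi-step Video Inverse Kinematics, Algorithm~\ref{alg:main})
extends a policy $\pihat$ by $k$ layers at a time. We assume that $k$ divides
$H-1$. Otherwise, append layers with one state and one frame, which does not
change the number $\lceil(H-1)/k\rceil$ of iterations. After $t$ layers, the
algorithm also holds three functions of the clip $x_{1:t}$:
\begin{itemize}
\item \emph{Survival probabilities} $\alpha,\beta\in[0,1]$ for its own episodes
and for the videos, chosen so that $\alpha P^{\pihat}\approx\beta\nu$.
\item An \emph{allowance} $w\in[\tau,1]$, which is the amount of hidden error
tolerated on the clip.
\end{itemize}
These functions are used only in training.

\paragraph{Proposals.}
Each $\theta=(f,\pi)\in\Theta$ proposes the policy
$\pi^\theta=\pihat\circ_{t+1}\pi$, together with new values of the three
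functions. For a clip $(x,y)$, where $x$ has length $t$ and $y$ has length $k$,
set
\[
U=\alpha(x)L^{f,\pi^\theta}(x,y),\qquad V=\beta(x)L^{f,\pi}(x,y),\qquad
r=\frac{|U-V|}{\max\{U,V\}},
\]
with $r=0$ if $U=V=0$. The proposal thins the side that $\theta$ believes to be
heavier, and raises the allowance where the discrepancy $r$ is large:
\begin{equation}
(\alpha^\theta,\beta^\theta)=
\begin{cases}
(\alpha,\ (1-r)\beta)&\text{if }U\le V,\\
((1-r)\alpha,\ \beta)&\text{if }U>V,
\end{cases}
\qquad
w^\theta=\max\Big\{\tau,\frac{w}{16},\frac{r}{16}\Big\}.
\label{eq:proposal}
\end{equation}

\paragraph{The objective.}
Fix $\eta\in(0,1/2]$. A second hypothesis $\theta'=(f',\pi')$ challenges the
proposal on clips of length $t+k+1$, using the discriminator
\[
D^{\theta,\theta'}=(w^\theta)^{-\eta}\cdot
\mathrm{sign}\big(\alpha^\theta L^{f',\pi^\theta}-\beta^\theta L^{f',\pi'}\big).
\]
This is a weighted form of the Scheff\'e test from minimum distance estimation
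\citep{yatracos1985}. Let
$\iota^\theta=A^k\prod_{h=t+1}^{t+k}\pi_h(a_h\mid x_{1:h})$. Write
$\widehat\E_{\mathrm{own}}$ and $\widehat\E_{\mathrm{vid}}$ for averages over
the episodes and the videos collected in the current iteration. The objective is
\begin{equation}
\widehat\cL(\theta,\theta')=
\frac3\gamma\Big(\widehat\E_{\mathrm{own}}\big[\iota^\theta\alpha^\theta D^{\theta,\theta'}\big]
-\widehat\E_{\mathrm{vid}}\big[\beta^\theta D^{\theta,\theta'}\big]\Big)
+\widehat\E_{\mathrm{vid}}\Big[\beta^\theta(w^\theta)^{1-\eta}
+\frac{\beta-\beta^\theta}{4}\Big].
\label{eq:objective}
\end{equation}
It charges a proposal for visible mismatch, for the allowance it requests, and
for the videos it discards.

\begin{algorithm}[t]
\caption{\muvik: Multi-Step Video Inverse Kinematics}
\label{alg:main}
\begin{algorithmic}[1]
\Require Class $\Theta$. Parameters $\gamma,\eta,\tau$. Lookahead $k$. Sample size $n$.
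\State Set $\pihat=\unif$, $\alpha=\beta=1$, and $w=\tau$.
\For{$t=0,k,2k,\dots,H-1-k$}
\State Run $A^kn$ episodes of $\pihat\circ_{t+1}\unif$, and draw $n$ new videos.
\State Compute $\hat\theta\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}
\widehat\cL(\theta,\theta')$, using \eqref{eq:proposal} and \eqref{eq:objective}.
\State Set $(\pihat,\alpha,\beta,w)\gets
(\pi^{\hat\theta},\alpha^{\hat\theta},\beta^{\hat\theta},w^{\hat\theta})$.
\EndFor
\State \textbf{Return:} $\pihat$.
\end{algorithmic}
\end{algorithm}

\paragraph{On inverse kinematics.}
In earlier work, multi-step inverse models serve to recover a small latent state
\citep{efroni2022exo,lamb2022,mhammedi2023}. Here no such state exists, and the
algorithm never estimates a state or a belief. It uses the inverse model only
through \eqref{eq:ratio}, as a source of tests and of thinning rules.

\subsection{Main Result}

\begin{theorem}[Main theorem for \muvik]
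\label{thm:main}
Suppose Assumptions~\ref{ass:obs} and~\ref{ass:real} hold. Let
$\veps,\delta\in(0,1)$ and $\eta\in(0,1/2]$. Let $k$ be the least positive
integer with $(1-\gamma^2)^k\le(\gamma/192)^{8/\eta}$, so that
$k\le\lceil 8\log(192/\gamma)/(\eta\gamma^2)\rceil$. Set
\[
\tau=\Big(\frac{\veps}{16H}\Big)^{1/(1-\eta)},\qquad
n=\Big\lceil\frac{c\log(2H|\Theta|/\delta)}{\gamma^2\tau^2}\Big\rceil,
\]
where $c$ is a large enough absolute constant. With probability at least
$1-\delta$, \muvik{} returns a policy with $\TV(P^{\pihat},\nu)\le\veps$. It
uses $N$ videos and $A^kN$ episodes, where
\[
N=O\bigg(\frac{H}{\gamma^2}\Big(\frac H\veps\Big)^{2+4\eta}
\log\frac{2H|\cF||\Pi|}{\delta}\bigg).
\]
\end{theorem}

The lookahead $k$ depends only on $\gamma$ and $\eta$. For fixed $\gamma$ the
bound is therefore polynomial in $A$, $H$, $1/\veps$ and $\log(|\cF||\Pi|)$. It
involves no measure of the size, rank, coverability, or mixing of the
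environment. The number of videos is polynomial in $1/\gamma$ as well, and has
no explicit dependence on $A$.

Taking $\eta$ of order $(\log(1/\veps))^{-1/2}$, with the other parameters
fixed, gives the rate $\veps^{-2-o(1)}$. The exponent $2$ cannot be lowered,
since the expert may be choosing between two coins whose biases differ by order
$\veps$.

\begin{remark}[Latent rewards]
By Lemma~\ref{lem:visible} below, the laws of $s_h$ under $\pihat$ and $\pistar$
are within total variation $3\veps/\gamma$. So for unobserved rewards
$r_h(s_h)\in[0,1]$, the return of $\pihat$ is within $3H\veps/\gamma$ of the
expert's.
\end{remark}

\subsection{A Lower Bound}

One might hope for a bound that is also polynomial in $1/\gamma$. This is
impossible.

\begin{theorem}[The price of weak observability]
\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every small enough
$\gamma$, there are classes $\cF,\Pi$ and a family of instances with the
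following properties. Every instance satisfies Assumptions~\ref{ass:obs}
and~\ref{ass:real}, with $A=2$, $H\le1/\gamma$, and $|\cF|,|\Pi|\le2^H$. All
instances have the same video law $\nu$. Any algorithm that achieves
$\E[\TV(P^{\pihat},\nu)]\le1/10$ on every instance uses at least
$\exp(c_0/\sqrt\gamma)$ episodes.
\end{theorem}

The bound holds for a learner that knows $\nu$ and the whole family of models.
In the construction (Appendix~\ref{app:lower}), an exponentially small error
conceals a slightly larger one, which conceals the next, until the error is of
constant size.

\subsection{Environments with Short Action Memory}

In some environments a single frame says little, but every action shows its
effect after a bounded delay. Let $z_h:=a_{\max\{1,h-m+1\}:h}$ denote the last
$m$ actions.

\begin{definition}[Action memory]
An environment has \emph{action memory $m$} if there are kernels $Q_h$ such that
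the law of $x_{h+1}$ given $(x_{1:h},a_{1:h})$ is $Q_h(\cdot\mid x_{1:h},z_h)$.
\end{definition}

This includes every $m$-step decodable POMDP \citep{efroni2022memory}, whatever
its number of states. The inverse kinematics is now proportional to a product of
the local factors
\[
g^\star_h(z,x,x'):=\frac{Q_h(x'\mid x,z)}{\sum_{z'}Q_h(x'\mid x,z')},
\qquad\text{with }0/0:=0.
\]
We assume that $g^\star$ lies in a finite class $\cG$ of nonnegative functions.

Freezing early layers is no longer safe. For instance, the frames may show only
whether consecutive binary actions agree, so that a wrong first action stays
hidden until the end. We therefore refit the whole policy in each round.
Following \citet{mhammedi2023}, the objective predicts both the actions and the
policy that produced a clip. For $g\in\cG$, define
\[
\Lambda^{g,\pi}_{h,0}(x_{1:h},z)=\sum_{a_{1:h}:\,z_h=z}\
\prod_{t\le h}\pi_t(a_t\mid x_{1:t})\prod_{t<h}g_t(z_t,x_{1:t+1}),
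\qquad
\Lambda^{g,\pi}_{h,1}(x_{1:h+1},z)=\Lambda^{g,\pi}_{h,0}(x_{1:h},z)\,g_h(z,x_{1:h+1}).
\]
In round $j$ of Algorithm~\ref{alg:greedy}, a clip $x=x_{1:h+o}$ is labeled
either with $z_h$ or with the symbol $\star$, meaning ``video''. The hypothesis
$\theta=(g,\pi)$ predicts the label with probabilities
\begin{equation}
p^\theta_j(z\mid x,h,o)\propto\Lambda^{g,\pi^j}_{h,o}(x,z),\qquad
p^\theta_j(\star\mid x,h,o)\propto\sum_z\Lambda^{g,\pi}_{h,o}(x,z).
\label{eq:predict}
\end{equation}
The scores are normalized jointly over all labels, and $p^\theta_j=0$ if they
all vanish.

\begin{algorithm}[t]
\caption{\greedy: Greedy Inverse Kinematics}
\label{alg:greedy}
\begin{algorithmic}[1]
\Require Classes $\cG$ and $\Pi$. Number of rounds $N$.
\For{$j=1,\dots,N$}
\State Let $(g^j,\pi^j)\in\cG\times\Pi$ maximize the likelihood \eqref{eq:predict}
of the labels from rounds $i<j$.
\State Draw $h\in\{1,\dots,H-1\}$ and $o\in\{0,1\}$ uniformly, and flip a fair coin.
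\State On heads, run $\pi^j$ and store $x_{1:h+o}$ with label $z_h$.
\State On tails, draw a video and store $x_{1:h+o}$ with label $\star$.
\EndFor
\State \textbf{Return:} The uniform mixture of $\pi^1,\dots,\pi^N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem for \greedy]
\label{thm:memory}
Suppose the environment has action memory $m$, $g^\star\in\cG$, and
$\pistar\in\Pi$. With probability at least $1-\delta$,
\[
\frac1N\sum_{j=1}^N\TV(P^{\pi^j},\nu)\le
36\,HA^m\sqrt{\frac{\log(eN)\log(e|\cG||\Pi|/\delta)}{N}}.
\]
\end{theorem}

Observability is not needed here. The algorithm makes one call to a log-loss
oracle per round, and it uses no optimism and no forced exploration. A cost of
$\Omega(A^m)$ is unavoidable: consider $m$ blank frames followed by a frame that
reports whether the $m$ actions matched a secret.

\section{Overview of Analysis}
\label{sec:overview}

We introduce two tools, look at the fully observed case for intuition, and then
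prove Theorem~\ref{thm:main}. Lemmas~\ref{lem:visible}--\ref{lem:rebalance} are
proven in Appendix~\ref{app:structural}, and
Lemmas~\ref{lem:estimation}--\ref{lem:contraction} in Appendix~\ref{app:main}.

\subsection{Key Analysis Tools: Sign Revelation and Rebalancing}

Observability says that a hidden mismatch is partly visible in the next frame.

\begin{lemma}
\label{lem:visible}
Every signed measure $\sigma$ on $\cS_h$ satisfies
$\frac\gamma3\|\sigma\|\le\|q_h\sigma\|\le\|\sigma\|$.
\end{lemma}

\paragraph{Sign revelation.}
Fix a clip $x$ of length $t$, and let the expert act for the next $k$ layers.
For a block $y$ of $k$ frames, define the positive linear operator
\[
(B_y\sigma)(s')=\sum_s\sigma(s)\,
\mathbb{P}^{\pistar}[x_{t+1:t+k}=y,\ s_{t+k+1}=s'\mid x_{1:t}=x,\ s_{t+1}=s].
\]
The conditional probability is computed from the kernels, so it is defined for
every $s$. Let $\amb(\sigma):=\min\{\|\sigma^+\|,\|\sigma^-\|\}$, which measures
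how far $\sigma$ is from having a single sign, and let
$\rho:=(1-\gamma^2)^{k/2}$.

\begin{lemma}[Sign revelation]
\label{lem:sign}
Every signed measure $\sigma$ satisfies
$\sum_y\amb(B_y\sigma)\le\frac\rho2\|\sigma\|$.
\end{lemma}

This is a relative of the belief contraction of \citet{golowich2023}. It is
homogeneous in $\sigma$ and does not involve the number of states, which lets us
apply it to errors of any size.

\paragraph{Rebalancing.}
Let $u,v$ be finite nonnegative measures on $\cS_{t+1}$, and put $d=\|u-v\|$.
Define
\[
U_y=\|B_yu\|,\qquad V_y=\|B_yv\|,\qquad r_y=\frac{|U_y-V_y|}{\max\{U_y,V_y\}},
\]
with $r_y=0$ if both masses vanish. Multiply the heavier of $B_yu$ and $B_yv$ by
$1-r_y$, so that the masses agree. Let $\Delta_y$ be the $\ell_1$ distance
between the two resulting measures.

\begin{lemma}[Rebalancing]
\label{lem:rebalance}
We have $\sum_y|U_y-V_y|\le d$ and $\sum_y\Delta_y\le2d$. Moreover, for every
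$\zeta>0$,
\[
\sum_{y:\,r_y\le\zeta}\Delta_y\le12\sqrt\rho\,(d+\zeta\|v\|).
\]
\end{lemma}

In words, the hidden mismatch nearly disappears, except on blocks whose
discrepancy is far above average. Such blocks are rare, and by
\eqref{eq:ratio} the inverse model recognizes them.

Thinning can be read as taking the terminal action of \citet{mhammedi2023} with
probability $r_y$. In their work the terminal action is a device of the
analysis. Here the algorithm computes it, and applies it to the expert as well
as to itself.

\subsection{Warm-Up: Fully Observed States}

Let $F_t$ be the $\ell_1$ distance between $P^{\pihat}$ and $\nu$ on clips of
length $t+1$. If frames determine states, then switching to the expert at layer
$t+1$ does not increase this distance. By \eqref{eq:ratio}, the class $\Theta$
supplies the optimal test for it. Minimizing the distance layer by layer, as in
\texttt{FAIL}, gives $F_{t+1}\le F_t$ up to statistical error.

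With a hidden state, the quantity that the expert does not increase is the
distance between the joint laws of frames and state. Passing from frames to the
joint law costs a factor $3/\gamma$. To absorb this factor, we need a quantity
that the expert \emph{contracts}.

\subsection{From MDPs to Observable POMDPs}

For the state $(\pihat,\alpha,\beta,w)$ of the algorithm after $t$ layers,
define the potential
\begin{equation}
\Psi:=\sum_{x=x_{1:t}}\Big(w(x)^{-\eta}\big\|\alpha(x)\mu^{\pihat}(x)-\beta(x)\mu^\star(x)\big\|
+w(x)^{1-\eta}\beta(x)\nu(x)\Big).
\label{eq:potential}
\end{equation}
If $w$ equals the relative hidden error on each clip, then $\Psi$ is twice the
$(1-\eta)$-th moment of that error. This moment is concave, so it falls when the
error concentrates. Concavity is also used in the filter analysis of
\citet{golowich2023}. The moment itself cannot be estimated from samples. Once
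the allowance is made explicit, however, it becomes a weighted $\ell_1$
distance, and its visible counterpart can be estimated.

Let $\Psi^\theta$ be the potential of the proposal $\theta$. The population
objective is
\[
\cL(\theta):=\frac3\gamma\sum_{x_{1:t+k+1}}(w^\theta)^{-\eta}
\big|\alpha^\theta P^{\pi^\theta}-\beta^\theta\nu\big|
+\E_\nu\big[\beta^\theta(w^\theta)^{1-\eta}\big]
+\frac14\E_\nu[\beta-\beta^\theta].
\]
For each clip $\bar x$ of length $t+k$, the measure
$\sigma=\alpha^\theta\mu^{\pi^\theta}(\bar x)-\beta^\theta\mu^\star(\bar x)$
satisfies
$(q_{t+k+1}\sigma)(x')=(\alpha^\theta P^{\pi^\theta}-\beta^\theta\nu)(\bar x,x')$.
Lemma~\ref{lem:visible} therefore gives, for every $\theta\in\Theta$, correct or
not,
\begin{equation}
\Psi^\theta+\tfrac14\E_\nu[\beta-\beta^\theta]\le\cL(\theta).
\label{eq:sound}
\end{equation}
The next two lemmas use the parameters of Theorem~\ref{thm:main}.

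\begin{lemma}[Estimation]
\label{lem:estimation}
With probability at least $1-\delta$, in every iteration and for every
$\theta\in\Theta$,
\[
\Big|\max_{\theta'\in\Theta}\widehat\cL(\theta,\theta')-\cL(\theta)\Big|\le\tau^{1-\eta}.
\]
\end{lemma}

\begin{lemma}[Contraction]
\label{lem:contraction}
For any policy $\pihat$ and any functions $\alpha,\beta\in[0,1]$ and
$w\in[\tau,1]$ of the clip $x_{1:t}$, we have
$\cL(\theta^\star)\le\frac34\Psi+\tau^{1-\eta}$.
\end{lemma}

Lemma~\ref{lem:contraction} does not require the earlier choices of $\alpha$,
$\beta$, and $w$ to have come from a correct inverse model. This is what allows
the induction to close.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $J\le H$ iterations. Let $\Psi_j$ and $b_j$ be the values of $\Psi$
and $\E_\nu[\beta]$ after iteration $j$. Then $\Psi_0=\tau^{1-\eta}$ and
$b_0=1$. On the event of Lemma~\ref{lem:estimation}, we combine
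\eqref{eq:sound}, the choice of $\hat\theta$, and Lemma~\ref{lem:contraction}:
\[
\Psi_j+\tfrac14(b_{j-1}-b_j)\le\cL(\hat\theta)\le\cL(\theta^\star)+2\tau^{1-\eta}
\le\tfrac34\Psi_{j-1}+3\tau^{1-\eta}.
\]
Summing over $j$ gives
$\Psi_J+\frac14(1-b_J)\le(3J+1)\tau^{1-\eta}\le4H\tau^{1-\eta}=\veps/4$.

Since $w\le1$, the final functions satisfy
$\sum_{x_{1:H}}|\alpha P^{\pihat}-\beta\nu|\le\Psi_J$. Since also
$\alpha,\beta\le1$,
\[
1-\TV(P^{\pihat},\nu)=\sum_{x_{1:H}}\min\{P^{\pihat},\nu\}
\ge\sum_{x_{1:H}}\min\{\alpha P^{\pihat},\beta\nu\}\ge b_J-\Psi_J\ge1-\veps.
\]
The algorithm uses $N=Jn$ videos and $A^kN$ episodes. The stated bound on $N$
follows from $2/(1-\eta)\le2+4\eta$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Our results show that multi-step inverse kinematics remains sufficient for
control without a small or decodable state, provided that videos indicate where
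to go. They do not address exploration without videos, and several other
questions remain.

First, Theorem~\ref{thm:main} is a statistical guarantee. Each iteration solves
a min-max problem over $\Theta$, and we do not know how to reduce it to log-loss
minimization. Second, the exponents $\gamma^{-2}$ and $\gamma^{-1/2}$ in our two
bounds do not match. The lower bound also lets the transition depend on the
current frame, so a polynomial dependence on $1/\gamma$ is not ruled out for
POMDPs without that feature. Third, it would be interesting to remove the $o(1)$
from the rate $\veps^{-2-o(1)}$, and to cover randomized experts that consult
their own past actions.

\appendix

\section{Proofs of the Structural Results}
\label{app:structural}

\subsection{Proof of Lemma~\ref{lem:visible}}

The upper bound holds because $q_h$ is a Markov kernel. For the lower bound, let
$a=\sum_s\sigma(s)$, so that $|a|\le\|q_h\sigma\|$. Write $\sigma=\sigma_0+ab$
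for an arbitrary distribution $b$. The measure $\sigma_0$ has total mass zero,
so it is a multiple of a difference of distributions.
Assumption~\ref{ass:obs} gives
$\gamma\|\sigma_0\|\le\|q_h\sigma_0\|\le2\|q_h\sigma\|$. Hence
$\|\sigma\|\le(2/\gamma+1)\|q_h\sigma\|\le(3/\gamma)\|q_h\sigma\|$. \qed

\subsection{Proof of Lemma~\ref{lem:sign} (Sign Revelation)}

Let $G(\sigma)=\sqrt{\|\sigma^+\|\|\sigma^-\|}$, so that
$\amb(\sigma)\le G(\sigma)\le\|\sigma\|/2$. The operator $B_y$ is a product of
$k$ one-step operators. For fixed past frames, these have the form
\[
(C_{x_h}\sigma)(s')=\sum_{s,a}\sigma(s)\,q_h(x_h\mid s)\,
\pistar_h(a\mid x_{1:h})\,T_h(s'\mid s,a).
\]
By induction on $k$, it suffices to show that
$\sum_{x_h}G(C_{x_h}\sigma)\le\sqrt{1-\gamma^2}\,G(\sigma)$.

If $\sigma$ has a single sign, both sides vanish. Otherwise, put
$b^\pm=\sigma^\pm/\|\sigma^\pm\|$. Since $C_{x_h}$ is positive,
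$\|(C_{x_h}\sigma)^\pm\|\le\|C_{x_h}\sigma^\pm\|=(q_h\sigma^\pm)(x_h)$.
Therefore
\[
\sum_{x_h}G(C_{x_h}\sigma)\le G(\sigma)\sum_{x_h}\sqrt{(q_hb^+)(x_h)\,(q_hb^-)(x_h)}.
\]
The supports of $b^+$ and $b^-$ are disjoint, so $\TV(q_hb^+,q_hb^-)\ge\gamma$.
For any distributions $p,p'$, Cauchy--Schwarz gives
\[
\Big(\sum\sqrt{pp'}\Big)^2\le\sum\min\{p,p'\}\cdot\sum\max\{p,p'\}=1-\TV(p,p')^2.
\]
This proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:rebalance} (Rebalancing)}

We have $\sum_y\|B_y\sigma\|\le\|\sigma\|$ for every $\sigma$. Also,
$|U_y-V_y|\le\|B_y(u-v)\|$ and $\Delta_y\le\|B_y(u-v)\|+|U_y-V_y|$. The first
two claims follow.

For the third, we may assume $\zeta\le1$, since $r_y\le1$. Fix an integer
$K\ge1$, and let $\zeta_i=i\zeta/K$ for $i=1,\dots,K$. Consider a block with
$r_y\le\zeta$ and $U_y\le V_y$. The rebalanced difference is $B_y(u-v+r_yv)$.
It has total mass zero, so $\Delta_y=2\amb(B_y(u-v+r_yv))$. Choose $i$ with
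$|r_y-\zeta_i|\le\zeta/K$. Because $\amb$ is $1$-Lipschitz in $\ell_1$,
\[
\Delta_y\le2\amb\big(B_y(u-v+\zeta_iv)\big)+2\zeta V_y/K.
\]
Sum over these blocks, and apply Lemma~\ref{lem:sign} for each $i$. The total is
at most
\[
K\rho(d+\zeta\|v\|)+2\zeta\|v\|/K\le(K\rho+2/K)(d+\zeta\|v\|).
\]
Taking $K=\lceil\rho^{-1/2}\rceil$, or letting $K\to\infty$ if $\rho=0$, bounds
this by $4\sqrt\rho\,(d+\zeta\|v\|)$.

By symmetry, the blocks with $r_y\le\zeta$ and $U_y>V_y$ contribute at most
$4\sqrt\rho\,(d+\zeta\|u\|)\le4\sqrt\rho\,(2d+\zeta\|v\|)$. Adding the two
bounds completes the proof. \qed

\section{Proofs for Observable POMDPs}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:estimation} (Estimation)}

Condition on the earlier iterations, so that the proposals and discriminators
are fixed functions. Importance weighting shows that the difference in
parentheses in \eqref{eq:objective} has expectation
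\[
\sum_{x_{1:t+k+1}}D^{\theta,\theta'}\cdot\big(\alpha^\theta P^{\pi^\theta}-\beta^\theta\nu\big)
\le\sum_{x_{1:t+k+1}}(w^\theta)^{-\eta}\big|\alpha^\theta P^{\pi^\theta}-\beta^\theta\nu\big|.
\]
By \eqref{eq:ratio}, equality holds at $\theta'=\theta^\star$. Hence
$\max_{\theta'}\E[\widehat\cL(\theta,\theta')]=\cL(\theta)$.

The weight $\iota^\theta$ lies in $[0,A^k]$ and has mean one. So the summands of
the first average in \eqref{eq:objective} are bounded by $A^k\tau^{-\eta}$ and
have second moment at most $A^k\tau^{-2\eta}$. There are $A^kn$ of them. The
other two averages each have $n$ summands, bounded by $2\tau^{-\eta}$.

Apply Bernstein's inequality, with a union bound over the three averages, the
$|\Theta|^2$ pairs, and the at most $H$ iterations. With probability at least
$1-\delta$, every average is within
$O\big(\tau^{-\eta}(\sqrt{\ell/n}+\ell/n)\big)$ of its mean, where
$\ell=\log(2H|\Theta|/\delta)$. For large enough $c$, this is at most
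$\gamma\tau^{1-\eta}/7$. The total error in \eqref{eq:objective} is then at most
$(6/\gamma+1)\gamma\tau^{1-\eta}/7\le\tau^{1-\eta}$. \qed

\subsection{Proof of Lemma~\ref{lem:contraction} (Contraction)}

Fix a clip $x$ of length $t$. Put $u=\alpha(x)\mu^{\pihat}(x)$,
$v=\beta(x)\mu^\star(x)$, $d=\|u-v\|$, and $w=w(x)$. This clip contributes
\[
\psi:=w^{-\eta}d+w^{1-\eta}\|v\|
\]
to the potential \eqref{eq:potential}. Because $\pistar$ acts on frames alone,
the same operators drive both processes:
\[
\alpha(x)\mu^{\pihat\circ_{t+1}\pistar}(x,y)=B_yu,\qquad
\beta(x)\mu^\star(x,y)=B_yv.
\]
Blocks with $P^{\unif}(x,y)=0$ have $U_y=V_y=0$ and contribute nothing. On the
other blocks, \eqref{eq:ratio} shows that the pair $(U,V)$ computed by
$\theta^\star$ is a positive multiple of $(U_y,V_y)$. So the proposal of
$\theta^\star$ is exactly the rebalancing of Lemma~\ref{lem:rebalance}, with
allowance $w_y=\max\{\tau,w/16,r_y/16\}$. By the upper bound in
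Lemma~\ref{lem:visible}, the clip $x$ contributes at most
\begin{equation}
\frac3\gamma\sum_yw_y^{-\eta}\Delta_y+\sum_yw_y^{1-\eta}\min\{U_y,V_y\}
+\frac14\sum_y(V_y-U_y)_+
\label{eq:three}
\end{equation}
to $\cL(\theta^\star)$. We bound the three terms in turn.

\paragraph{Mismatch.}
Let $M=(192/\gamma)^{1/\eta}$. The choice of $k$ gives $\sqrt\rho\le M^{-2}$. On
blocks with $r_y\le Mw$ we use $w_y\ge w/16$, and on the others we use
$w_y\ge Mw/16$. Since $16^\eta\le4$, Lemma~\ref{lem:rebalance} with $\zeta=Mw$
yields
\[
\sum_yw_y^{-\eta}\Delta_y
\le4w^{-\eta}\Big(12\sqrt\rho\,(d+Mw\|v\|)+2M^{-\eta}d\Big)
\le4\Big(\frac{12}{M}+2M^{-\eta}\Big)\psi.
\]
As $M^{1-\eta}\ge M^\eta\ge192$, the right-hand side is at most
$16M^{-\eta}\psi=\gamma\psi/12$. So the first term of \eqref{eq:three} is at
most $\psi/4$.

\paragraph{Allowance.}
We have $16^{-(1-\eta)}\le1/4$ and
$\max\{w,r_y\}^{1-\eta}\le w^{-\eta}(w+r_y)$. Hence
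\[
w_y^{1-\eta}\le\tau^{1-\eta}+\tfrac14w^{-\eta}(w+r_y).
\]
Moreover, $\sum_y\min\{U_y,V_y\}\le\|v\|$ and
$\sum_yr_y\min\{U_y,V_y\}\le\sum_y|U_y-V_y|\le d$. So the second term is at most
$\tau^{1-\eta}\|v\|+\psi/4$.

\paragraph{Discarded videos.}
Since $w\le1$, the third term is at most $d/4\le\psi/4$.

Thus \eqref{eq:three} is at most $\frac34\psi+\tau^{1-\eta}\|v\|$. Summing over
$x$ and using $\sum_x\beta(x)\nu(x)\le1$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}
\label{app:lower}

\paragraph{Parameters.}
Let $K$ be the largest multiple of $4$ with $3(K^2+1)\le1/\gamma$. Put
$H=K^2+1$ and $\cA=\{0,1\}$. The $K^2$ actions form $K$ consecutive windows of
length $K$. We regard layer $H$ as the start of window $K+1$. Define
$d_1=\frac12(33/32)^{-K}$ and
\[
E_j(i)=(1-d_j)\Big(1-\big(1-\tfrac{d_j}{2K}\big)^i\Big),\qquad
d_{j+1}=d_j+E_j(K/4).
\]
The sequence $d_j$ increases and stays below $1$, and $0\le E_j(i)\le d_j/2$ for
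$0\le i\le K$. If $d_j\le1/2$, then
$E_j(K/4)\ge\frac12(1-e^{-d_j/8})\ge d_j/32$. Hence $d_{K+1}\ge1/2$.

\paragraph{States and frames.}
An instance $M_\xi$ is indexed by a secret $\xi\in\{0,1\}^{K^2}$. An action is
\emph{wrong} if it differs from the corresponding bit of $\xi$. Consider a layer
at which $i<K$ actions of window $j$ have been taken. Its states are a good
state $\mathsf g$, an error state $\mathsf e$, tagged states $\mathsf t_a$ for
$a\in\{0,1\}^i$, and an absorbing state that emits its own special frame. Let
$e(a)$ be the number of wrong actions in $a$, read as a prefix of window $j$.

In a non-absorbing state, a \emph{probe} occurs with probability $1/H$, or with
probability $1$ at layer $H$. Without a probe, the frame is blank. With a probe,
the frame is drawn from the following channel $O$, and the next state is the
absorbing one.
\begin{itemize}
\item The state $\mathsf g$ emits $0$, and $\mathsf e$ emits $1$.
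\item The state $\mathsf t_a$ emits the symbol $[a]$ with probability $1/2$,
emits $0$ with probability $E_j(e(a))/d_j$, and emits $1$ otherwise.
\end{itemize}

\paragraph{Transitions.}
The initial state is $\mathsf g$. After a blank frame in window $j$, a wrong
action moves $\mathsf g$ to $\mathsf e$ with probability $d_j/(2K)$. Otherwise
$\mathsf g$ stays put, and $\mathsf e$ always does. A tagged state appends the
action to its tag. On the last action of the window, one more move follows
within the same transition. The state $\mathsf e$ becomes
$\mathsf t_\varnothing$. The state $\mathsf t_a$ becomes $\mathsf g$ with
probability $(E_j(e(a))-E_j(K/4))_+/d_j$, and $\mathsf t_\varnothing$ otherwise.

\paragraph{The assumptions hold.}
The expert plays $\xi$, so it stays in $\mathsf g$ until the probe. Thus $\nu$
does not depend on $\xi$, and every probe in a video shows $0$. Let $\Pi$ and
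$\cF$ consist of the experts and the inverse kinematics of all $2^{H-1}$
instances.

For a signed measure $\sigma$ on the non-absorbing states, put
$\kappa=\sum_a|\sigma(\mathsf t_a)|$. The tag symbols contribute $\kappa/2$ to
$\|O\sigma\|$, and
\[
|\sigma(\mathsf g)|+|\sigma(\mathsf e)|\le|(O\sigma)(0)|+|(O\sigma)(1)|+\kappa/2.
\]
Hence $\|\sigma\|\le3\|O\sigma\|$. Every instance is therefore observable with
parameter $1/(3H)\ge\gamma$.

\paragraph{A seeded instance hides the secret.}
Let $\widetilde M_\xi$ be $M_\xi$ started in $\mathsf t_\varnothing$ with
probability $d_1$, and in $\mathsf g$ otherwise. The two can be coupled to agree
on each episode with probability $1-d_1$.

Call a completed window \emph{lucky} if it has fewer than $K/4$ wrong actions.
Consider a history in $\widetilde M_\xi$ with only blank frames and no lucky
window, and let $a$ be the actions taken so far in the current window $j$. We
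claim that the conditional law of the state is
\[
\mathsf t_a:\ d_j,\qquad \mathsf e:\ E_j(e(a)),\qquad \mathsf g:\ 1-d_j-E_j(e(a)).
\]
Blank frames are equally likely in all non-absorbing states, so conditioning on
them has no effect. Within a window, the claim follows from the definition of
$E_j$. At the end of a window that is not lucky, the mass sent to
$\mathsf t_\varnothing$ is
\[
E_j(e(a))+d_j-\big(E_j(e(a))-E_j(K/4)\big)=d_{j+1}.
\]
This proves the claim by induction.

A probe after such a history shows $[a]$, $1$, and $0$ with probabilities
$d_j/2$, $d_j/2$, and $1-d_j$. These do not depend on $\xi$. Let $M_0$ be the
frame process that has the same probe times and uses these probabilities after
\emph{every} blank history. It agrees with $\widetilde M_\xi$ until a lucky
window occurs.

\paragraph{Conclusion.}
Draw $\xi$ uniformly. Consider an algorithm that uses $n$ episodes, and treat
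one run of its output as episode $n+1$. When it interacts with $M_0$, its
actions are independent of $\xi$. By Hoeffding's inequality, each window is then
lucky with probability at most $e^{-K/8}$. So the $n+1$ episodes in $M_0$ and in
$M_\xi$ can be coupled to agree, except with probability
$(n+1)(d_1+Ke^{-K/8})$.

In $M_0$, whatever the policy, the last frame is $1$ or a tag with probability
$(1-1/H)^{H-1}d_{K+1}\ge1/(2e)$. Under $\nu$ this event has probability zero.
Averaging over $\xi$,
\[
\E[\TV(P^{\pihat},\nu)]\ge\frac1{2e}-(n+1)\big(d_1+Ke^{-K/8}\big).
\]
For the left-hand side to be at most $1/10$, we need
$n=\exp(\Omega(K))=\exp(\Omega(\gamma^{-1/2}))$. \qed

\section{Proof of Theorem~\ref{thm:memory} (Short Action Memory)}

Throughout, $h$ ranges over $\{1,\dots,H-1\}$, $x$ is a clip of length $h$, and
$\iota:=\log(|\cG||\Pi|/\delta)$.

\paragraph{Step 1: Likelihood guarantee.}
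For every $\pi$, the probability $\mathbb{P}^\pi[x_{1:h+o},\,z_h=z]$ equals
$\Lambda^{g^\star,\pi}_{h,o}(x_{1:h+o},z)$ times a factor that is free of $\pi$
and $z$. So \eqref{eq:predict} at $(g^\star,\pistar)$ is the true law $p_i$ of
the label in round $i$.

We use the standard argument for maximum likelihood \citep{zhang2006}. Let
$\E_i$ denote the expectation over round $i$ given the past, and let
$h_i(\theta)=\E_i\|\sqrt{p_i}-\sqrt{p^\theta_i}\|_2^2$. Since $p_i^\theta$ has
mass at most one, the ratio at the observed label satisfies
$\E_i\sqrt{p^\theta_i/p_i}\le1-h_i(\theta)/2$. Thus
$\prod_ie^{h_i(\theta)/2}\sqrt{p^\theta_i/p_i}$ is a nonnegative
supermartingale. By Ville's inequality and a union bound, with probability at
least $1-\delta$ it never exceeds $e^\iota$, for any $\theta$. The maximizer
$\theta^j=(g^j,\pi^j)$ has likelihood ratio at least one. Hence
$\sum_{i<j}h_i(\theta^j)\le2\iota$ for all $j$.

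For $i<j$, let $\cE^{ij}_{h,o}(x)$ be the sum of
$(P^{\pi^i}+\nu)\,\|\sqrt{p_i}-\sqrt{p_i^{\theta^j}}\|_2^2$ for the pair $(h,o)$
over all clips of length $h+o$ that begin with $x$. Put
$\cE^{ij}_h=\cE^{ij}_{h,0}+\cE^{ij}_{h,1}$. The bound above gives
\begin{equation}
\sum_{i<j}\sum_{h,x}\cE^{ij}_h(x)\le8H\iota.
\label{eq:mle}
\end{equation}

\paragraph{Step 2: A truncated process.}
Fix $j$, and write $(g,\pi)=\theta^j$. Let
$\ell(x_{1:h})=\sum_{a_{1:h-1}}\prod_{t<h}\pi_tg_t$, with the same arguments as
in the definition of $\Lambda$. This is the score of the label $\star$, for both
values of $o$. Define
\[
\widehat Q_h(x'\mid x,z)=\frac{\nu(x,x')\,\ell(x)}{\nu(x)\,\ell(x,x')}\,g_h(z,x,x'),
\qquad
W_h(x,z)=\frac{\nu(x)\,\Lambda^{g,\pi}_{h,0}(x,z)}{\ell(x)},
\]
where a fraction with zero denominator is zero. Note that
$\sum_zW_h(x,z)\le\nu(x)$.

Run $\pi$, and after each transition continue only with probability
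$\min\{1,\widehat Q_h/Q_h\}$. Let $\omega^j_h(x,z)$ be the probability of
reaching $(x_{1:h},z_h)=(x,z)$ without terminating. The products of
$\widehat Q$ telescope, and the law of $x_1$ does not depend on the policy.
Therefore
\[
\omega^j_h(x,z)\le\min\big\{\mathbb{P}^{\pi^j}[x,\,z_h=z],\ W_h(x,z)\big\}.
\]
For the same reason, the surviving law of $x_{1:H}$ lies below both $P^{\pi^j}$
and $\nu$. So the total variation distance is at most the probability of
termination:
\begin{equation}
\TV(P^{\pi^j},\nu)\le\sum_{h,x,z}\omega^j_h\,e^j_h,\qquad
e^j_h(x,z):=\sum_{x'}(Q_h-\widehat Q_h)_+(x'\mid x,z)\in[0,1].
\label{eq:trunc}
\end{equation}

\paragraph{Step 3: Errors are small where the past has been.}
We claim that for $i<j$,
\begin{equation}
\min\{\omega^i_h,\omega^j_h\}(x,z)\cdot e^j_h(x,z)^2\le40\,\cE^{ij}_h(x).
\label{eq:local}
\end{equation}
Fix $(h,x,z)$ and drop the indices. We may assume $W>0$. Let
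\[
P=\mathbb{P}^{\pi^i}[x,\,z_h=z],\qquad
\widehat P=\nu(x)\Lambda^{g,\pi^i}_{h,0}(x,z)/\ell(x).
\]
It suffices to bound $\min\{P,W\}e^2$.

If a prediction $\hat p$ satisfies $\hat p_z=\kappa\hat p_\star$, then
Cauchy--Schwarz gives
\[
(\sqrt{p_z}-\sqrt{\kappa p_\star})^2\le(1+\kappa)\,\|\sqrt p-\sqrt{\hat p}\|_2^2.
\]
For $o=0$ we take $\kappa=\widehat P/\nu(x)$. For $o=1$ we take
$\kappa=\Lambda^{g,\pi^i}_{h,0}(x,z)\,g_h(z,x,x')/\ell(x,x')$. In the second
case, note that $\ell(x,x')\ge\Lambda^{g,\pi}_{h,0}(x,z)\,g_h(z,x,x')$. In
particular, if $\ell(x,x')=0$, then $\hat p_z=0$ and $\kappa=0$ is valid. In
both cases $\kappa\le\widehat P/W$. Multiplying by $P^{\pi^i}+\nu$ gives
\[
\big(\sqrt P-\sqrt{\widehat P}\big)^2\le\Big(1+\frac{\widehat P}{W}\Big)\cE_0,\qquad
\sum_{x'}\Big(\sqrt{PQ}-\sqrt{\widehat P\widehat Q}\Big)^2\le\Big(1+\frac{\widehat P}{W}\Big)\cE_1.
\]
By Cauchy--Schwarz, $e^2\le4\sum_{x'}(\sqrt Q-\sqrt{\widehat Q})_+^2$. Wherever
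$Q\ge\widehat Q$,
\[
\sqrt P\Big(\sqrt Q-\sqrt{\widehat Q}\Big)\le
\Big|\sqrt{PQ}-\sqrt{\widehat P\widehat Q}\Big|+\Big|\sqrt P-\sqrt{\widehat P}\Big|\sqrt Q.
\]
Hence $Pe^2\le8(1+\widehat P/W)\cE$. If $\widehat P\le4P$, this gives
$\min\{P,W\}e^2\le40\cE$. If $\widehat P>4P$, then
$\widehat P/4\le(1+\widehat P/W)\cE_0$, and so
$\min\{P,W\}\le\min\{\widehat P,W\}\le8\cE_0$. This proves \eqref{eq:local}.

\paragraph{Step 4: Counting.}
We finish with a coverability argument in the style of \citet{xie2023}, with the
video law as the dominating measure. Let
$\Sigma^j_h=\sum_{i\le j}\min\{\omega^i_h,\omega^j_h\}$. There are at most $A^m$
values of $z$, and the terms with $i=j$ contribute at most $H$. So
\eqref{eq:mle} and \eqref{eq:local} give
\begin{equation}
\sum_{h,x,z}\Sigma^j_h\,(e^j_h)^2\le320A^mH\iota+H\le320A^mH(\iota+1).
\label{eq:insample}
\end{equation}
Fix $(h,x,z)$, and recall that $\omega^j_h\le\nu(x)$. Group the rounds by the
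integer $l\ge0$ for which $2^{-l-1}\nu(x)<\omega^j_h\le2^{-l}\nu(x)$, ignoring
rounds with $\omega^j_h=0$. If $j$ is the $r$-th round in its group, then
$\Sigma^j_h\ge r\omega^j_h/2$, and hence
$(\omega^j_h)^2/\Sigma^j_h\le2^{1-l}\nu(x)/r$. Summing over $r$, $l$, and
$(h,x,z)$,
\begin{equation}
\sum_j\sum_{h,x,z}\frac{(\omega^j_h)^2}{\Sigma^j_h}\le4HA^m\log(eN).
\label{eq:count}
\end{equation}
Apply Cauchy--Schwarz to the sum of \eqref{eq:trunc} over $j$, using
\eqref{eq:insample} and \eqref{eq:count}:
\[
\sum_{j=1}^N\TV(P^{\pi^j},\nu)\le\sqrt{1280\,H^2A^{2m}N\log(eN)(\iota+1)}.
\]
Dividing by $N$ proves the theorem. \qed

\end{document}
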